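# Boundary layer pollution and diffusion-uniform error estimates for discontinuous Galerkin methods in state constrained optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the piecewise linear upwind symmetric interior penalty Galerkin (SIPG) method for distributed control of convection diffusion equations with pointwise state constraints. Moreau-Yosida and Lavrentiev regularizations with parameters $\delta_M,\delta_L\ge0$ are included. We assume a convex polygon or polyhedron without characteristic faces, constant coefficients and bounds, Lipschitz data, quasi-uniform meshes and a sufficiently large penalty parameter.

We first show that the method does not converge uniformly in the diffusion coefficient $\varepsilon$. For certain smooth data, if $\varepsilon/h$ is small and fixed and $\delta_M+\delta_L^2=o(h)$, an error of size at least a multiple of $\varepsilon/h$ persists in the interior as $h\to0$. We then drop the constraint in a thin outflow strip whenever the boundary layer is unresolved. If $\sqrt{\delta_M}+\delta_L\le h^2/(h+\varepsilon)$, the $L^2$ errors of control and state become $O(h/\sqrt{h+\varepsilon})$, up to logarithms, for all $0<\varepsilon\le1$. The resulting uniform order $1/2$ is optimal for the state.

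## 1 Introduction

This paper concerns the discretization of state constrained problems of the form

$$\text{minimize } J(y,u)\quad\text{s.t.}\quad -\varepsilon\Delta y+\beta\cdot\nabla y+\alpha y=f+u,\qquad y^a\le y\le y^b,$$

where $\varepsilon$ may be arbitrarily small. The multiplier of the constraint is a measure [2], and the constraint is therefore often relaxed by a Moreau-Yosida penalty or a Lavrentiev term. For fixed diffusion, error estimates are known without regularization [4], with regularization [12, 13], and for discontinuous Galerkin (DG) methods [21]. Casas, Mateos and Vexler [3] proved that the adjoint is bounded and belongs to $H^1$, and obtained the order $h|\log h|$. None of these estimates is stated uniformly in $\varepsilon$.

Without state constraints, the convection dominated case is better understood. Boundary layers pollute streamline diffusion approximations of optimal controls [11], but they do not pollute upwind SIPG approximations [19]. Recent work treats parameter-explicit DG estimates [1, 20] and monotone schemes [14]; the bounds in [1] still contain $H^2$ norms of size $\varepsilon^{-3/2}$. Motivated by the absence of pollution, Yücel and Benner [24] applied the SIPG method to state constrained problems and derived a posteriori estimates for both regularizations. Their work raises two questions. Does the robustness of the method survive the state constraint? What accuracy can be guaranteed for all $\varepsilon$, and with which regularization parameters?

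We answer both questions under the assumptions listed in the abstract. The first answer is negative (Theorem 4.1). The discrete state overshoots by about $\varepsilon/h$ near the outflow boundary. This activates the constraint, and the optimizer responds by changing the solution far upstream. The effect occurs on every quasi-uniform mesh family, even if the exact limit state does not touch the bounds. Convergence to a wrong limit is also known for certain discretizations of control constraints [23], through a different mechanism.

The second answer is Theorem 4.9. If the constraint is removed from an outflow strip of width $O((h+\varepsilon)|\log h|)$ whenever $\varepsilon<h|\log h|^7$, then

$$\|u-u_h\|+\|y-y_h\|\lesssim|\log h|^{11}\,\tau+\frac{\sqrt{\delta_M}+\delta_L}{\tau},\qquad \tau=\frac{h}{\sqrt{h+\varepsilon}},$$

for all $0<\varepsilon\le1$, provided $h$ is small and $\sqrt{\delta_M}+\delta_L\le\tau$. We assume nothing about the active sets or the regularity of the solution, and no discrete maximum principle. We are not aware of an earlier $\varepsilon$-uniform convergence result for this class of problems.

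Several tools are borrowed. The bound on the adjoint follows Frehse [6] and [3]. Our Green's function bounds are related to those of Franz and Kopteva [5]. The local and weighted arguments follow the ideas of Schatz and Wahlbin [22] and Guzmán [9]. Regularity along streamlines goes back to Hager [10], and the smoothing of admissible states resembles Krylov's technique [17].

Section 2 contains uniform bounds for the continuous problem and a study of its limit $\varepsilon=0$. Section 3 introduces the discretization. The lower and upper error bounds are proved in Section 4.

## 2 Optimal control problem

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded convex polytope with boundary $\Gamma$, faces $\Gamma_i$ and outer unit normals $\mathbf n_i$. We consider

$$\text{minimize } J(y,u):=\tfrac12\|y-y^d\|^2+\tfrac\omega2\|u\|^2\tag{2.1}$$

subject to

$$Ay:=-\varepsilon\Delta y+A_0y=f+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma,\qquad y^a\le y\le y^b\ \text{ in }\Omega,\tag{2.2}$$

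where $A_0=\beta\cdot\nabla+\alpha$. Throughout, we assume:

- $0<\varepsilon\le1$, and $\alpha,\omega>0$ and $y^a<0<y^b$ are constants;
- $\beta$ is a constant unit vector with $b_i:=\beta\cdot\mathbf n_i\ne0$ for all $i$;
- $f$ and $y^d$ are Lipschitz continuous.

Let $I^\pm=\{i:\pm b_i>0\}$ index the outflow and inflow faces, with unions $\Gamma^\pm$. Let $d_i$ be the affine function that equals, in $\Omega$, the distance to the hyperplane of $\Gamma_i$. Put $d^\pm=\min_{I^\pm}d_i$ and $d=\min\{d^+,d^-\}$.

We write $\|\cdot\|_G$ for the norm of $L^2(G\cap\Omega)$, and omit $G=\Omega$. Constants, including those in $\lesssim$, never depend on $\varepsilon$, $h$, $\delta_M$ or $\delta_L$. Let $S=A^{-1}$ be the Dirichlet solution operator, and let $a(v,w)=\varepsilon(\nabla v,\nabla w)+(A_0v,w)$. We use the classical fact that, on a convex domain, $S$ maps into $H^2$ and $\|D^2v\|\le\|\Delta v\|$ for $v\in H^2\cap H_0^1$ [8].

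The pair $(0,-f)$ is strictly admissible. By the standard multiplier theorem [2], the unique solution $(y,u)$ satisfies

$$p=-\omega u,\qquad (p,Av)=(y-y^d,v)+\langle\lambda,v\rangle\quad\forall v\in H^2(\Omega)\cap H^1_0(\Omega).\tag{2.3}$$

Here $\lambda=\lambda^b-\lambda^a$, where $\lambda^a,\lambda^b$ are nonnegative measures supported in $\{y=y^a\}$ and $\{y=y^b\}$.

### 2.1 Bounds that are uniform in the diffusion

Fix $\Lambda\ge2$ with $e^{-\Lambda}\le\varepsilon$, and define

$$E_i=e^{-b_id_i/\varepsilon}\ \ (i\in I^+),\qquad m=1+\varepsilon^{-1}\sum_{i\in I^+}E_i^{1-1/\Lambda},\qquad\Sigma=\{x\in\Omega:d\le\varepsilon\}.$$

For $0\le\kappa\le1$, direct calculation gives

$$A(1-e^{-2d_i/\varepsilon})\gtrsim1+\varepsilon^{-1}e^{-2d_i/\varepsilon},\qquad Ad_i\ge|b_i|\ \ (i\in I^-),\qquad AE_i^\kappa\ge\kappa(1-\kappa)\frac{b_i^2}{\varepsilon}E_i^\kappa.\tag{2.4}$$

The maximum principle therefore yields

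$$S1\lesssim\min\{1,d/\varepsilon,d^-\},\qquad S1\lesssim\varepsilon m\ \text{ on }\Sigma,\qquad S(m1_\Sigma)\lesssim\Lambda\varepsilon m.\tag{2.5}$$

Let $\Phi$ be the decaying fundamental solution of $A$ on $\mathbb R^n$, and put $\check\Phi(x)=\Phi(-x)$.

**Lemma 2.1.** *We have $|\lambda|(\Omega)+\|p\|_{L^\infty}+\sqrt\varepsilon\|\nabla p\|\lesssim1$. There is $c_1\in(0,\frac14]$ such that $|y|\le\frac12\min\{-y^a,y^b\}$ on $\{d\le2c_1\varepsilon\}$. Every ball $B$ of radius $\varrho\le\varepsilon$ satisfies $|\lambda|(B)\lesssim\varepsilon\varrho^{n-2}$. Finally,*

$$m\lesssim\Lambda+\varepsilon^{-1}\min\{y^b-y,\,y-y^a\},\qquad\int m\,d|\lambda|\lesssim\Lambda.\tag{2.6}$$

*Proof.* Comparison with $(0,-f)$ bounds $\|u\|$. Taking $v=y$ in (2.3) then bounds $|\lambda|(\Omega)$.

Represent $p$ as $\check\Phi*\lambda^b-\check\Phi*\lambda^a$ plus a continuous function. This representative is lower semicontinuous near $\operatorname{supp}\lambda^b$. If $p(x_0)>\omega\|f\|_{L^\infty}$ at a point of this support, then $A(y^b-y)>0$ near $x_0$. This contradicts the strong maximum principle. Thus $p\le\omega\|f\|_{L^\infty}$ on $\operatorname{supp}\lambda^b$, and likewise $p\ge-\omega\|f\|_{L^\infty}$ on $\operatorname{supp}\lambda^a$.

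For fixed $\varepsilon$, the kernel is locally comparable to the Newtonian or logarithmic one. A potential that is bounded on the support of its measure is then bounded, has finite energy and is quasi-continuous [18]. Hence $p\in H^1_0(\Omega)$, and we may test the adjoint equation with $(\pm p-k)^+$. For $k=\max\{\omega\|f\|_{L^\infty},\|y-y^d\|_{L^\infty}/\alpha\}$ this gives $|p|\le k$. Testing with $p$ gives the gradient bound.

Now $f+u$ is bounded, so (2.5) provides $c_1$. Interior estimates at scale $\varepsilon$ give $|\nabla y|\lesssim\varepsilon^{-1}$ on the convex set $\{d\ge c_1\varepsilon\}$. The two contact sets are therefore at distance $\gtrsim\varepsilon$ from each other and from $\Gamma$. Testing (2.3) with bump functions gives the bound on $|\lambda|(B)$.

By (2.4), the function $y^b(1-E_i)+C\varepsilon\Lambda E_i^{1/\Lambda}$ is an upper barrier for $y$ on $\{b_id_i<\varepsilon\Lambda\}$. Outside this set $E_i\le\varepsilon$. Thus $E_i\lesssim\varepsilon\Lambda+y^b-y$ in $\Omega$, and similarly with $y-y^a$. Since $E_i^{1-1/\Lambda}\le e\max\{E_i,\varepsilon\}$, we obtain (2.6). □

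### 2.2 The limit problem

Let $(y_0,u_0)$ minimize $J$ subject to $A_0y_0=f+u_0$, $y_0=0$ on $\Gamma^-$, and $y^a\le y_0\le y^b$. Put

$$p_0=-\omega u_0,\qquad\lambda_0=A_0^*p_0-(y_0-y^d),\qquad\mathcal G(s,z)=\max_{y^a\le w\le y^b}s(w-z).$$

The function $\mathcal G$ measures the defect in complementarity. It is sublinear in $s$, and it is nonnegative for $z\in[y^a,y^b]$.

**Lemma 2.2.** *The state $y_0$ is Lipschitz, $p_0\in H^1(\Omega)$, and $p_0$, $\beta\cdot\nabla p_0$ and $\lambda_0$ are bounded. For each $\rho\in(0,1]$ there is $\tilde y:\bar\Omega\to[y^a,y^b]$, vanishing on $\Gamma^-$, with $|\nabla\tilde y|\lesssim1$ and*

$$\|\tilde y-y_0\|^2+\|A_0(\tilde y-y_0)\|^2+\int_\Omega\mathcal G(\lambda_0,\tilde y)+\int_{\Gamma^+}\mathcal G(p_0,\tilde y)\lesssim\rho.\tag{2.7}$$

*Moreover, $\|D^2\tilde y\|_{\Omega\setminus\mathcal H_\rho}\lesssim\rho^{-1/2}$, where $\mathcal H_\rho$ is the $\rho$-neighborhood of a fixed finite union of hyperplanes.*

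*Proof.* Choose coordinates $x=(t,x')$ with $\beta\cdot\nabla=\partial_t$. Then $\Omega=\{x'\in\Omega',\ t^-(x')<t<t^+(x')\}$. The functions $t^\pm$ are Lipschitz and piecewise affine. The length $T=t^+-t^-$ is concave and vanishes on $\partial\Omega'$.

The problem decouples into one-dimensional obstacle problems with constant obstacles and bounded right-hand sides. Their solutions are locally in $W^{2,\infty}$ [16]. We have $\lambda_0=0$ off the contact set, and $\partial_ty_0=\partial_t^2y_0=0$ almost everywhere on it. Thus $\lambda_0$ is uniformly bounded. Comparison with the zero state gives $\int p_0^2\,dt\lesssim T$. The differential equation for $p_0$ now bounds $p_0$ and $\partial_tp_0$. Consequently $\partial_ty_0$ and $\partial_t^2y_0$ are bounded, and $|y_0|\le C_0T$.

On each streamline, the negative derivative of the cost is

$$v\mapsto\int\lambda_0v\,dt+p_0(t^+)v(t^+).$$

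Optimality gives $\mathcal G(\lambda_0,y_0)=0$, and $\mathcal G(p_0,y_0)=0$ at $t^+$.

Put $T_*=\min\{-y^a,y^b\}/C_0$, $\theta=\min\{T,T_*\}$ and $\xi=(t-t^-)/T$. Write $y_0=\theta Z(\xi,x')$. Then $Z(\cdot,x')$ is bounded in $W^{2,\infty}(0,1)$ and minimizes

$$\mathcal F_{x'}(Z)=\frac12\int_0^1(\theta Z-y^d)^2+\omega\Big(\frac\theta TZ_\xi+\alpha\theta Z-f\Big)^2d\xi$$

over the set $\{Z\in H^1(0,1):Z(0)=0,\ y^a\le T_*Z\le y^b\}$. This set does not depend on $x'$. The functionals are uniformly strongly convex, and their coefficients are Lipschitz in $x'$. Hence $x'\mapsto Z(\cdot,x')$ is Lipschitz into $H^1(0,1)$, and $\mathcal M_{x'}:=-T\mathcal F_{x'}'(Z)$ is Lipschitz into the dual space. Since $|\nabla\xi|\lesssim1/T$ and $\partial_tp_0$ is bounded, the chain rule shows that $y_0$ is Lipschitz and $p_0\in H^1(\Omega)$.

Extend $\mathcal M$ by zero to $\mathbb R^{n-1}$, and extend $Z$ by nearest point projection. Both remain Lipschitz. Let $\varphi$ be an even nonnegative mollifier in $x'$ of radius $\sqrt\rho$, and set $\tilde y=\theta\,(\varphi*Z)$. This function satisfies the bounds, and the first two terms of (2.7) are $O(\rho)$. Since $dx'=b_i\,dS$ on $\Gamma_i$, the other two are comparable to

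$$\int\langle\mathcal M,Z-\varphi*Z\rangle\,dx'=\frac12\iint\varphi(x'-x'')\langle\mathcal M_{x'}-\mathcal M_{x''},Z_{x'}-Z_{x''}\rangle\,dx'dx''\lesssim\rho.$$

The chain rule gives $|\nabla\tilde y|\lesssim1$. It also gives $|D^2\tilde y|\lesssim\rho^{-1/2}+T^{-1}$ wherever $t^\pm$ and $\theta$ are affine. Take the hyperplanes parallel to $\beta$ that bound these regions. Outside $\mathcal H_\rho$ we have $T\gtrsim\rho$, so $\int_{\Omega\setminus\mathcal H_\rho}T^{-2}dx\lesssim\rho^{-1}$. □

## 3 Discretization of the optimal control problem

### 3.1 The upwind SIPG method

Let $\{\mathcal T_h\}$ be a family of conforming, shape-regular, quasi-uniform simplicial meshes with maximal diameter $h$. We always assume that $h$ is sufficiently small, independently of $\varepsilon$. Let $V_h$ be the space of discontinuous piecewise linear functions, $\Pi_h$ the $L^2$ projection onto it, and $I_h$ the nodal interpolant. With the usual jumps and averages on mesh faces $F$, the form of [24] is

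$$\begin{aligned}a_h(v,w)={}&\varepsilon\sum_K\int_K\nabla v\cdot\nabla w-\varepsilon\sum_F\int_F\Big(\{\!\{\nabla v\}\!\}\cdot[\![w]\!]+\{\!\{\nabla w\}\!\}\cdot[\![v]\!]-\frac\sigma{h_F}[\![v]\!]\cdot[\![w]\!]\Big)\\&+\sum_K\int_K(A_0v)w+\sum_K\int_{\partial K^-}|\beta\cdot\mathbf n_K|(v-v^e)w.\end{aligned}$$

Here $\partial K^-$ is the inflow boundary of $K$, and $v^e$ is the exterior trace, taken to be zero on $\Gamma$. We fix $\sigma\ge\sigma_0$, where $\sigma_0\ge1$ is sufficiently large in terms of the mesh constants. Define $S_h$ by $a_h(S_hg,v)=(g,v)$ for all $v\in V_h$.

The symbol $\tilde K$ denotes a patch of boundedly many elements around $K$. For piecewise $H^2$ functions $v$, define the piecewise constant function $Nv\ge0$ and the local energy norm by

$$\|Nv\|_K^2=\|v\|_{H^1(K)}^2+h^2\|D^2v\|_K^2+h^{-1}\|[\![v]\!]\|_{L^2(\partial K)}^2,$$

$$|||v|||_K^2=\|v\|_K^2+\varepsilon\|Nv\|_K^2+\big\||\beta\cdot\mathbf n|^{1/2}[\![v]\!]\big\|_{L^2(\partial K)}^2.$$

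Integration by parts and trace inequalities give, for $\phi\in H^2(\Omega)$,

$$a_h(v,\phi)=(v,A^*\phi)+\mathcal B(v,\phi),\qquad\mathcal B(v,\phi)=\int_{\Gamma^+}\beta\cdot\mathbf n\,v\phi+\varepsilon\int_\Gamma\Big(\frac\sigma{h_F}v-\partial_{\mathbf n}v\Big)\phi,\tag{3.1}$$

$$|a_h(v,w)|+|a_h(w,v)|\lesssim(h+\varepsilon)\sum_K\big(\|Nv\|_{\tilde K}+h^{-1}\|v\|_{\tilde K}\big)\|Nw\|_{\tilde K}.\tag{3.2}$$

If $v\in V_h$, then the elementwise function $A_0v$ belongs to $V_h$. Orthogonality and inverse estimates therefore give

$$|a_h(v,\phi-\Pi_h\phi)|\lesssim h\sqrt{h+\varepsilon}\sum_K\|D^2\phi\|_{\tilde K}|||v|||_K,\qquad|||v|||_K\lesssim\frac{\sqrt{h+\varepsilon}}h\|v\|_{\tilde K}.\tag{3.3}$$

**Lemma 3.1.** *Let $W>0$ be Lipschitz with $|\nabla W|\le W/h$. Put $W_K=\min_KW$ and $W_K'=\|\nabla W\|_{L^\infty(\tilde K)}$. For $v\in V_h$,*

$$c\sum_KW_K|||v|||_K^2-\frac12\int_\Omega(\beta\cdot\nabla W)v^2\le a_h(v,\Pi_h(Wv))+C(h+\varepsilon)\sum_K\frac{(W_K')^2}{W_K}\|v\|_{\tilde K}^2,$$

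*and $\|N\Pi_h(Wv)\|_K\lesssim W_K\|Nv\|_K+W_K'\|v\|_{\tilde K}$.*

*Proof.* In each element or face integral of the diffusion part, replace $\Pi_h(Wv)$ by $\bar Wv$, where $\bar W$ is a value of $W$ on that element or face. The difference is piecewise linear, with local $L^2$ norm $\lesssim hW_K'\|v\|_{\tilde K}$. This proves the second claim. It also shows that the diffusion part changes by at most $C\varepsilon\sum_KW_K'\|Nv\|_K\|v\|_{\tilde K}$. For $\sigma\ge\sigma_0$, the trace inequality bounds the resulting expression from below by

$$c\varepsilon\sum_KW_K\big(\|\nabla v\|_K^2+h^{-1}\|[\![v]\!]\|_{L^2(\partial K)}^2\big).$$

The transport part, tested with $Wv$, equals

$$\int_\Omega\big(\alpha W-\tfrac12\beta\cdot\nabla W\big)v^2+\tfrac12\sum_F\int_F|\beta\cdot\mathbf n|\,W\,|[\![v]\!]|^2.$$

Projecting $Wv$ changes only its face terms, by at most $Ch^{1/2}\sum_KW_K'|||v|||_K\|v\|_K$. Young's inequality completes the proof. □

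In particular, $\|S_hg\|\lesssim\|g\|$. Now let $r=M(h+\varepsilon)$. Suppose that $|\nabla W|\lesssim\min\{W/r,-\beta\cdot\nabla W\}$ and that $|\nabla W|$ varies by a bounded factor on each patch. For large $M$, the last term in Lemma 3.1 can be absorbed, and we obtain

$$\sum_KW_K|||v|||_K^2+\int_\Omega|\nabla W|v^2\lesssim a_h(v,\Pi_h(Wv)).\tag{3.4}$$

### 3.2 The discrete optimal control problem

For $\ell\ge0$, let $\Omega_\ell$ be the union of the elements on which $d^+\ge\ell$. Let $j=(K,x)$ run over these elements and their vertices, and write $v_j=v|_K(x)$. The discrete problem is

$$\text{minimize } J(y_h,u_h)+P(y_h+\delta_Lu_h)\quad\text{s.t.}\quad u_h\in V_h,\quad y_h=S_h(f+u_h),\tag{3.5}$$

where

$$P(z)=\frac1{2\delta_M}\sum_{j=(K,x)}\frac{|K|}{n+1}\operatorname{dist}(z_j,[y^a,y^b])^2.$$

For $\delta_M=0$, the term $P$ stands for the constraint $y^a\le z\le y^b$ on $\Omega_\ell$.

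The choice $\ell=0$ gives the methods of [24], with the penalty evaluated by vertex quadrature. These are the Moreau-Yosida method if $\delta_L=0$ and the Lavrentiev method if $\delta_M=0$. We put

$$\tau=\frac h{\sqrt{h+\varepsilon}},\qquad\delta=\sqrt{\delta_M}+\delta_L,\qquad\text{and assume }\delta\le\tau.$$

The pair $(0,-\Pi_hf)$ then satisfies the bounds with a fixed margin. Hence (3.5) has a unique solution, and with $z_h=y_h+\delta_Lu_h$ we have $\|u_h\|+\|y_h\|+P(z_h)\lesssim1$.

**Lemma 3.2.** *Let $\|y^*\|+\|u^*\|\lesssim1$ and $\eta\ge\tau$. Suppose that $\tilde u_h\in V_h$, $\tilde y_h=S_h(f+\tilde u_h)$ and $\mu(v)=\sum_j\mu_jv_j$ satisfy:*

1. *$\|\tilde u_h-u^*\|+\|\tilde y_h-y^*\|+\tau\|\tilde u_h\|_{L^\infty}\lesssim\eta$, and $\operatorname{dist}(\tilde y_{h,j},[y^a,y^b])\lesssim\eta^2$ for all $j$;*
2. *$|\omega(u^*,g)+(y^*-y^d,S_hg)+\mu(S_hg)|\lesssim\eta\|g\|$ for all $g\in V_h$;*
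3. *$\sum_j\mathcal G(\mu_j,\tilde y_{h,j})\lesssim\eta^2$, $\ \sum_j|\mu_j|\lesssim1$ and $h^{-n}\sum_j\mu_j^2\lesssim\tau^{-2}$.*

*Then $\|u_h-u^*\|+\|y_h-y^*\|\lesssim\eta+\delta/\tau$.*

*Proof.* We may assume that $\hat\eta=\eta+\delta/\tau$ is small. Note that $\delta_L(1+\|\tilde u_h\|_{L^\infty})\lesssim\hat\eta^2$. With $\vartheta=C\hat\eta^2$, set

$$(\hat y,\hat u)=(1-\vartheta)(\tilde y_h,\tilde u_h)+\vartheta(0,-\Pi_hf),\qquad\hat z=\hat y+\delta_L\hat u.$$

For large $C$ we have $P(\hat z)=0$, and $\sum_j\mathcal G(\mu_j,\hat z_j)\lesssim\hat\eta^2$. Let $g=u_h-\hat u$. Minimality and conditions 1 and 2 give

$$\tfrac\omega2\|g\|^2+P(z_h)\le-\omega(\hat u,g)-(\hat y-y^d,S_hg)\le\mu(S_hg)+C\hat\eta\|g\|.$$

Since $S_hg=z_h-\hat z-\delta_Lg$, condition 3 and Young's inequality give

$$\mu(S_hg)\le\sum_j\mathcal G(\mu_j,\hat z_j)+P(z_h)+C\delta_M\tau^{-2}+C\delta_L\tau^{-1}\|g\|.$$

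Thus $\|g\|\lesssim\hat\eta$, and the claim follows. □

## 4 A priori error estimates

### 4.1 Pollution by unresolved layers

Let $x_*$ be a relative interior point of an outflow face $\Gamma_1$. Choose a smooth $y^d$ with $0\le y^d\le1$ that equals $1$ in a neighborhood $U$ of $x_*$ and vanishes near all other faces. Let

$$f=A_0y^d,\qquad y^a=-1,\qquad y^b=1+\gamma,\qquad0\le\gamma\le1.$$

The limit solution is $(y_0,u_0)=(y^d,0)$, so its constraint is inactive if $\gamma>0$. Fix $0\le q\in C_c^\infty(U)$ with $q(x_*)>0$.

**Theorem 4.1.** *For these data and $\ell=0$, there are $c_0,c,C>0$, independent of $\gamma$, such that for $\varepsilon\le c_0h$*

$$(y_h-y,A_0^*q)-(u_h-u,q)\ge c\,\frac\varepsilon h-C\Big(\gamma+\sqrt h+\frac\delta{\sqrt h}\Big).$$

*Proof.* The state $y^d(1-E_1)$ is admissible, and its control is $O(\varepsilon+E_1)$ pointwise. Comparing costs gives

$$\|u\|+\|y-y^d\|\lesssim\sqrt\varepsilon.\tag{4.1}$$

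Let $r=Mh$ with $M$ large, and define

$$\kappa=\frac3{\sigma M},\qquad\phi=q\,(1-\kappa-e^{-d_1/r}),\qquad\nu=\frac{b_1}re^{-d_1/r},\qquad v=1-y_h.$$

Then $|D^2\phi|\lesssim\nu q/r+\nu+1$, with a constant independent of $M$. For fixed $M$ we have $h\|\nu\|+\|\phi-(1-\kappa)q\|\lesssim\sqrt h$. We estimate $a_h(v,\Pi_h\phi)$ in two ways.

First, since $f=\alpha$ on $U$, the discrete state equation gives

$$a_h(v,\Pi_h\phi)=\varepsilon\int_{\Gamma_1}\Big(\frac\sigma{h_F}\Pi_h\phi-\partial_{\mathbf n}\Pi_h\phi\Big)-(u_h,\phi).$$

On $\Gamma_1$ we have $\sigma\phi/h_F\le-3q/r$ and $-\partial_{\mathbf n}\phi=q/r+O(1)$. The projection changes the integrand by $O(q/(Mr)+1)$. For large $M$ it is thus at most $-q/r+C$, and

$$a_h(v,\Pi_h\phi)\le-c\,\varepsilon/h-(1-\kappa)(u_h,q)+C\sqrt h.\tag{4.2}$$

Second, we use (3.1) and (3.3). We have

$$A^*\phi=\nu q+(1-\kappa-e^{-d_1/r})A_0^*q-\varepsilon\Delta\phi.$$

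The term $\varepsilon\Delta\phi$ and the projection error contribute at most $CM^{-1}\int\nu q|v|+O(\sqrt h)$. On boundary elements $\nu\ge b_1/(er)$. The $L^1$ trace and inverse inequalities therefore give

$$|\mathcal B(v,\phi)|\le C_*\Big(\frac1\sigma+\frac\varepsilon{b_1h}\Big)\int\nu q|v|+O(\sqrt h),$$

where $C_*$ depends only on the mesh constants. For $\sigma_0\ge3C_*$, small $c_0$ and large $M$, the coefficients of $\int\nu q|v|$ sum to at most one. Hence

$$a_h(v,\Pi_h\phi)\ge-2\int\nu q\,(y_h-1)^++(1-\kappa)(v,A_0^*q)-C\sqrt h.\tag{4.3}$$

The bounds on $P(z_h)$ and $\|u_h\|$ imply $\|(y_h-y^b)^+\|\lesssim\delta$. Therefore $\int\nu q(y_h-1)^+\lesssim\gamma+\delta/\sqrt h$. Combining this with (4.1)–(4.3) proves the theorem. □

**Remark 4.2.** Fix the ratio $\varepsilon/h\in(0,c_0]$, let $\gamma$ be small relative to it, and let $\delta=o(\sqrt h)$. Then the errors do not tend to zero even weakly. They are bounded in $L^2(\Omega)$, so their $L^2$ norm on some fixed compact subset of $\Omega$ stays above a multiple of $\varepsilon/h$.

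For $\gamma=\delta=0$ and a fixed small $\varepsilon$, the lower bound grows under refinement and reaches order one at $h=\varepsilon/c_0$.

### 4.2 Resolved layers

From now on the data are general and $\Lambda=|\log h|$. In this subsection we assume $\varepsilon\ge h\Lambda^7$, so that $\tau\simeq h/\sqrt\varepsilon$. We need a pointwise estimate whose weight $m$ matches the distance to the bounds in (2.6).

Let $R=c_1\varepsilon/100$ and $r_0=C_1\Lambda^2h\le R$, with $C_1$ fixed below. We use the radius functions

$$r\equiv R\qquad\text{or}\qquad r(x)=\min\{R,\ r_0+|x-x_0|/10\}\ \text{ with }d(x_0)\ge c_1\varepsilon.$$

In both cases $r=R$ on $\{d\le90R\}$.

Choose a maximal family of points $x_j\in\Omega$ such that the balls $B(x_j,r_j/4)$, $r_j=r(x_j)$, are disjoint. The balls $B_j=B(x_j,r_j)$ cover $\Omega$. Each $4B_j$ meets boundedly many $4B_k$, all of comparable radius. Partition $\Omega$ into cells $Q_j\subset B_j$, put $m_j=m(x_j)$, and define the mutually dual norms

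$$\|v\|_X=\max_jr_j^{-n/2}m_j^{-1}\|v\|_{Q_j},\qquad\|v\|_{X'}=\sum_jr_j^{n/2}m_j\|v\|_{Q_j}.$$

Since $|\nabla m|\le m/\varepsilon$, we have

$$\int m|v|\lesssim\|v\|_{X'},\qquad\|v\|_{L^1}+\sqrt\varepsilon\|v\|\lesssim\|v\|_X.$$

Let $\mathcal D(w)$ be the supremum of $\|D^2w\|_X$ over all these constructions.

We will use the following local estimate. If $B$ is a ball of radius $R$ centered in $\Omega$ and $v=0$ on $\Gamma\cap2B$, then

$$\varepsilon\|D^2v\|_B+\|\nabla v\|_B+\varepsilon^{-1}\|v\|_B\lesssim\|Av\|_{2B}+\varepsilon^{-1-n/2}\|v\|_{L^1(2B\cap\Omega)}.\tag{4.4}$$

After rescaling by $\varepsilon$, this follows from the local maximum principle [7, Ch. 8], a cutoff and convexity. It also holds for $A^*$.

**Lemma 4.3.** *We have $\varepsilon\mathcal D(Sg)\lesssim\Lambda\|g\|_{L^\infty}$ and $\varepsilon\|D^2S^*g\|_{X'}\lesssim\Lambda^2\|g\|_{X'}$.*

*Proof. Step 1: the kernel.* Let $\Theta(x)=\varepsilon|D^2\Phi(x)|1_{|x|>h}$. We claim that $\Theta*m\lesssim\Lambda m$ on $\mathbb R^n$. It suffices to show $\int\Theta(x)e^{-\xi\cdot x/\varepsilon}dx\lesssim\Lambda$ for $\xi=0$ and for $\xi=(1-1/\Lambda)b_i\mathbf n_i$, $i\in I^+$.

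Write $\Phi=\int_0^\infty e^{-\alpha t}H_t\,dt$, where $H_t$ is the Gaussian with mean $\beta t$ and covariance $2\varepsilon tI$. With $k=(\beta\cdot\xi-|\xi|^2)/\varepsilon\gtrsim|\xi|^2/(\Lambda\varepsilon)$, we have

$$\varepsilon|D^2H_t|\lesssim\frac1t\Big(1+\frac{|x-\beta t|^2}{\varepsilon t}\Big)H_t,\qquad H_t(x)e^{-\xi\cdot x/\varepsilon}=e^{-kt}H_t(x+2\xi t).$$

The weighted integral of $\varepsilon|D^2H_t|$ is thus $\lesssim e^{-kt}(t^{-1}+|\xi|^2/\varepsilon)$. For $t\le h^2$ and integration over $|x|>h$, Chebyshev's inequality replaces $t^{-1}$ by $\varepsilon h^{-2}$. Integration in $t$ proves the claim.

*Step 2: the whole space.* Consider $g\mapsto\varepsilon D^2\Phi*g$, with $g$ extended by zero. This operator is bounded on $L^2$ by Plancherel's theorem, which controls the interaction of cells with $4B_j\cap4B_k\ne\emptyset$. For other pairs of cells, interior estimates in $x$ and in $x'$ bound $\varepsilon|D^2\Phi(x-x')|$ on $B_j\times B_k$ by a multiple of its mean on $2B_j\times2B_k$. Summing over $k$ and using Step 1 shows that the operator has norm $\lesssim\Lambda$ on $X$. By duality, $g\mapsto\varepsilon D^2\check\Phi*g$ has norm $\lesssim\Lambda$ on $X'$.

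*Step 3: the boundary.* Let $\zeta$ be a cutoff at scale $R$ that vanishes on $\{d\le R\}$ and equals one on $\{d\ge2R\}$. For $v=Sg$ we have $\zeta v=\Phi*(\zeta g+[A,\zeta]v)$. Both $[A,\zeta]v$ and $\varepsilon D^2((1-\zeta)v)$ are supported in $\{d\le2R\}$ and are controlled by (4.4). By (2.5), $|v|\lesssim\varepsilon m\|g\|_{L^\infty}$ on $\Sigma$, so their $X$ norms are $\lesssim\|g\|_{L^\infty}$.

For $v=S^*g$, the corresponding $X'$ norms are bounded by a multiple of

$$\|g\|_{X'}+\varepsilon^{-1}\int_\Sigma m|v|\le\|g\|_{X'}+\varepsilon^{-1}\int|g|\,S(m1_\Sigma)\lesssim\Lambda\|g\|_{X'}.$$

Step 2 now gives both assertions. □

For $w\in H^2(\Omega)$, define $G_hw\in V_h$ by $a_h(w-G_hw,v)=0$ for all $v\in V_h$. By consistency, $G_hS=S_h$.

**Lemma 4.4.** *The error $e=w-G_hw$ satisfies*

$$\|e\|_X\lesssim\Lambda^2h^2\mathcal D(w),\qquad\|e\|_{L^\infty}\lesssim\Lambda^2\sqrt{h\varepsilon}\,\mathcal D(w),$$

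$$|e|+|w-I_hw|\lesssim\Lambda^5h^2\mathcal D(w)\,m\quad\text{on }\{d\ge c_1\varepsilon\}.$$

*Proof.* For $z=S^*g$, identity (3.1) gives $(e,g)=a_h(e,z-I_hz)$. By (3.2) and Lemma 4.3,

$$\|e\|_X\lesssim\Lambda^2h\|Ne\|_X.\tag{4.5}$$

Apply Lemma 3.1 to $v=I_hw-G_hw$ with $W=e^{-|x-x_j|/r_j}$. Galerkin orthogonality, (3.2) and $r_j\le\varepsilon$ give

$$\sum_KW_K\|Nv\|_K^2\lesssim\int_\Omega W\big(h^2|D^2w|^2+r_j^{-2}v^2\big).$$

For $x\in Q_k$ and $x'\in B_k$, the Lipschitz bound on $r$ implies $|x'-x_j|\le2|x-x_j|+3r_j$. Since $r_j\le\varepsilon/8$, it follows that

$$\sum_kr_k^nm_k^2\sup_{Q_k}W\lesssim m_j^2\int_{\mathbb R^n}e^{-|x'-x_j|/(4r_j)}dx'\lesssim r_j^nm_j^2.$$

Thus $\|Ne\|_X\lesssim h\|D^2w\|_X+r_0^{-1}\|e\|_X$. Insert this into (4.5). For large $C_1$ the last term is absorbed, and the first claim follows.

Interpolation and inverse estimates on an element meeting $Q_j$ now bound $|e|+|w-I_hw|$ there by $C(r_j/h)^{n/2}\Lambda^2h^2\mathcal D(w)m_j$. The choice $r\equiv R$, together with $m\lesssim\varepsilon^{-1}$, gives the second claim. Centering $r$ at the point under consideration gives the third. □

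Let $\mathcal A:V_h\to V_h\cap H_0^1(\Omega)$ average the nodal values at interior vertices. It satisfies $\|v-\mathcal Av\|\lesssim h\|Nv\|$ [15]. Define

$$\mathcal R(w)=(y-y^d,w-G_hw)+\langle\lambda,w-\mathcal AG_hw\rangle.$$

On $\operatorname{supp}\lambda$ we have $w-\mathcal AG_hw=(w-I_hw)+\mathcal A(I_hw-G_hw)$. Lemmas 2.1 and 4.4 therefore give

$$|\mathcal R(w)|+|\langle\lambda,w-\mathcal AG_hw\rangle|\lesssim\Lambda^6h^2\mathcal D(w).\tag{4.6}$$

**Lemma 4.5.** *For $g\in L^2(\Omega)$ we have $|\mathcal R(Sg)|\lesssim\tau\|g\|$.*

*Proof.* We first show that

$$|\mathcal R(w)|\lesssim\sqrt\varepsilon\,h\|D^2w\|\qquad\forall w\in H^2(\Omega).\tag{4.7}$$

Let $v=I_hw-G_hw$. Coercivity and (3.2) give $\|Nv\|\lesssim h\|D^2w\|$. With $\zeta$ as above, put

$$z=\zeta(w-I_hw)+\mathcal Av\in H_0^1(\Omega),\qquad e'=z-(w-G_hw).$$

Then $\|z\|_{H^1}+\|Ne'\|+h^{-1}\|e'\|\lesssim h\|D^2w\|$, and $z=w-\mathcal AG_hw$ on $\operatorname{supp}\lambda$. Let $p_I\in V_h\cap H_0^1(\Omega)$ be the Scott-Zhang interpolant of $p$. The adjoint equation and Galerkin orthogonality give

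$$\mathcal R(w)=a(z,p-p_I)+a_h(e',p_I)-(y-y^d,e').$$

By (3.2), this is $\lesssim\varepsilon h\|D^2w\|(1+\|p\|_{H^1})$. Lemma 2.1 proves (4.7).

Now let $\|g\|=1$. Solve $Aw_1=g1_\Omega$ with zero boundary values on the larger convex domain $\tilde\Omega=\bigcap_{i\in I^-}\{d_i>0\}$, which has only inflow faces. There,

$$(A_0w_1,-\Delta w_1)=\alpha\|\nabla w_1\|^2-\frac12\int_{\partial\tilde\Omega}\beta\cdot\mathbf n\,|\partial_{\mathbf n}w_1|^2\ge0.$$

Hence $\varepsilon\|D^2w_1\|\le1$, and (4.7) gives $|\mathcal R(w_1)|\lesssim\tau$.

By the maximum principle and Plancherel's theorem,

$$|w_1|,\ |Sg|\le\Phi*|g1_\Omega|\le\|\Phi\|_{L^2(\mathbb R^n)}\lesssim(\Lambda/\varepsilon)^{1/2}.$$

The function $w_2=Sg-w_1$ satisfies $Aw_2=0$ in $\Omega$ and vanishes on $\Gamma^-$. Comparison with $\sum_iE_i$ gives $|w_2|\lesssim(\Lambda\varepsilon)^{1/2}m$. We claim that

$$\mathcal D(w_2)\lesssim\Lambda^{1/2}\varepsilon^{-3/2}.$$

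On cells with $r_j<R$, this follows from pointwise interior estimates at scale $R$. On the other cells it follows from (4.4), provided $2B_j$ misses $\Gamma^+$. On the remaining cells $m_j\gtrsim\varepsilon^{-1}$. There (4.4), applied to $Sg$, and the bound on $D^2w_1$ give

$$\varepsilon\|D^2w_2\|_{Q_j}\lesssim1+\varepsilon^{n/2-1}(\Lambda/\varepsilon)^{1/2},$$

which suffices because $n\le3$. Finally, (4.6) gives $|\mathcal R(w_2)|\lesssim\Lambda^{13/2}h^2\varepsilon^{-3/2}\lesssim\tau$. □

**Theorem 4.6.** *If $\varepsilon\ge h\Lambda^7$ and $\ell=0$, then*

$$\|u-u_h\|+\|y-y_h\|\lesssim\Lambda^{7/2}\tau+\delta/\tau.$$

*Proof.* We apply Lemma 3.2 with

$$(y^*,u^*)=(y,u),\quad\eta=\Lambda^{7/2}\tau,\quad\tilde u_h=\Pi_hu,\quad\tilde y_h=G_hy,\quad\mu(v)=\langle\lambda,\mathcal Av\rangle.$$

Lemmas 2.1 and 4.3 give $\|u-\Pi_hu\|\lesssim\tau$, $\|\Pi_hu\|_{L^\infty}\lesssim1$ and $\varepsilon\mathcal D(y)\lesssim\Lambda$. By Lemma 4.4, $\|y-G_hy\|\lesssim\tau$ and $\|y-G_hy\|_{L^\infty}\lesssim\Lambda^{-1/2}$. The latter bound shows that $G_hy$ satisfies the constraint on $\{d\le c_1\varepsilon\}$. Elsewhere, Lemma 4.4 and (2.6) give

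$$|y-G_hy|\le C\Lambda^7\tau^2+C\Lambda^6\frac{h^2}{\varepsilon^2}\min\{y^b-y,y-y^a\}.$$

The coefficient of the minimum is at most one. This proves condition 1.

By (2.3), condition 2 is Lemma 4.5. For condition 3, (4.6) gives

$$\sum_j\mathcal G(\mu_j,\tilde y_{h,j})\le\langle\lambda,y-\mathcal AG_hy\rangle\lesssim\eta^2.$$

Lemma 2.1 gives $\sum_j|\mu_j|\lesssim1$ and $|\mu_j|\lesssim\varepsilon h^{n-2}$, so $h^{-n}\sum_j\mu_j^2\lesssim\varepsilon h^{-2}$. □

### 4.3 Unresolved layers

We now compare both the discrete and the exact solution with $(y_0,u_0)$. Fix a sufficiently large $M$, depending only on the data, the mesh constants and $\sigma$. Set

$$r=M(h+\varepsilon),\qquad\ell=6r\Lambda.\tag{4.8}$$

**Theorem 4.7.** *If $\varepsilon\le h\Lambda^7$ and $\ell$ is given by (4.8), then*

$$\|u_0-u_h\|+\|y_0-y_h\|\lesssim\sqrt\ell+\varepsilon/\sqrt h+\delta/\tau.$$

*Proof.* We verify the conditions of Lemma 3.2 with $(y^*,u^*)=(y_0,u_0)$ and $\eta=\sqrt\ell+\varepsilon/\sqrt h$.

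*Step 1: an almost admissible state.* Take $\tilde y$ from Lemma 2.2 with $\rho=h$, and let $y_I=I_h\tilde y$. The elements near $\mathcal H_h$ have total volume $O(h)$. Using the Lipschitz bound on these elements and the $H^2$ bound elsewhere, we obtain

$$\|\nabla(\tilde y-y_I)\|^2+h\sum_{F\not\subset\Gamma}\|[\![\nabla y_I]\!]\|_{L^2(F)}^2\lesssim h.$$

Since $y_I$ is continuous and vanishes on $\Gamma^-$, for $v\in V_h$ we have

$$a_h(y_I,v)=(A_0y_I+g_h,v)+\varepsilon\int_{\Gamma^+}y_I\Big(\frac\sigma{h_F}v-\partial_{\mathbf n}v\Big).\tag{4.9}$$

Here $g_h\in V_h$ represents $v\mapsto\varepsilon\sum_{F\not\subset\Gamma}\int_F[\![\nabla y_I]\!]\{\!\{v\}\!\}$. Thus $\|g_h\|\lesssim\varepsilon/\sqrt h$ and $\|g_h\|_{L^\infty}\lesssim\varepsilon/h$.

Set $\tilde u_h=A_0y_I+g_h-\Pi_hf$. Then $w_h=y_I-\tilde y_h$ solves the discrete equation whose right-hand side is the boundary term in (4.9). That term is bounded by $C\sqrt{\varepsilon/h}$ times the energy norm of $v$ on the outflow elements. Estimate (3.4) with $W=e^{d^+/r}$, together with the second claim of Lemma 3.1, gives

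$$\int e^{d^+/r}w_h^2\lesssim r\varepsilon/h.$$

Hence $\|w_h\|\lesssim\eta$. An inverse estimate gives $|w_h|\lesssim h$ on $\Omega_\ell$, and so $|\tilde y_h-\tilde y|\lesssim h$ there. Condition 1 follows.

*Step 2: a multiplier.* Fix $x_c\in\Omega$ and a nonnegative mollifier $\varphi$ supported in the unit ball. By convexity, for a large constant $C_2$ the average

$$\bar w(x)=\int w\big(x+hz-C_2h(x-x_c)\big)\varphi(z)\,dz\tag{4.10}$$

uses only values in $\Omega$. By Lemma 2.2, $\bar p:=\overline{p_0}$ is bounded and satisfies

$$\|\bar p-p_0\|+h\|\nabla\bar p\|+h^2\|D^2\bar p\|\lesssim h,\qquad A_0^*\bar p=y_0-y^d+\bar\lambda_0+O(h).$$

Define

$$\chi=\Big(1+\sum_{i\in I^+}e^{(2\ell-d_i)/r}\Big)^{-1},\qquad\nu=-\beta\cdot\nabla\chi\simeq\frac{\chi(1-\chi)}r.$$

With constants independent of $M$, we have $|\nabla\chi|\lesssim\nu$ and $|D^2\chi|+|\nabla\nu|\lesssim\nu/r$. Also $\|1-\chi\|^2\lesssim\ell$, and $\chi\lesssim h^6$ outside $\Omega_\ell$. Along each streamline, $\int\nu\,dt\le1$ and $\int\nu d^+dt\lesssim\ell$.

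Let $g\in V_h$ and $v=S_hg$. Estimate (3.4), with $W=1+\chi$ and with $W=e^{-d^-/r}$, gives

$$\sum_K|||v|||_K^2+\int\nu v^2\lesssim\|g\|^2,\qquad\sum_{K\cap\Gamma^-\ne\emptyset}|||v|||_K^2\lesssim r\|g\|^2.\tag{4.11}$$

For $\phi=\chi\bar p$ we have $\|p_0-\phi\|\lesssim\sqrt\ell$. By (3.1),

$$(\phi,g)=(v,A^*\phi)+\mathcal B(v,\phi)-a_h(v,\phi-\Pi_h\phi),$$

where

$$A^*\phi=\chi A_0^*\bar p+(\nu-\varepsilon\Delta\chi)\bar p-\varepsilon\nabla\chi\cdot\nabla\bar p-\varepsilon\operatorname{div}(\chi\nabla\bar p).\tag{4.12}$$

The last two terms of (4.12) contribute $O(\sqrt\varepsilon\|g\|)$. This follows from (4.11), after elementwise integration by parts in the divergence term. The inflow part of $\mathcal B$ is $O(\sqrt{r\varepsilon/h}\,\|g\|)$ by (4.11). Its outflow part is $O(h\|g\|)$ because $\chi\lesssim h^6$ there.

For the projection error, use (3.3) and

$$|D^2\phi|\lesssim\nu|\bar p|/r+h^{-1}|\nabla\bar p|+|D^2\bar p|.$$

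The last two summands contribute $O(\sqrt r\|g\|)$. For the first, we use the inverse estimate in (3.3), Poincaré's inequality for $\bar p$ on patches, and norm equivalence for $v$. Its contribution is at most

$$\frac CM\sum_K\|\nu\bar p\|_{\tilde K}\|v\|_{\tilde K}\le\frac{C'}M\Big(\int\nu|\bar p||v|+h\|\nabla\bar p\|\|\nu v\|\Big).$$

Here $h\|\nu v\|\lesssim\sqrt h\|g\|$. Moreover, $\varepsilon|\Delta\chi|\lesssim\nu/M$. For large $M$ we conclude that

$$\big|(p_0,g)-(y_0-y^d,v)-(\chi\bar\lambda_0+\nu\bar p,v)\big|\le\int\nu|\bar p||v|+C\eta\|g\|.$$

The expression inside the modulus is linear in $v$, and the right-hand side is a sum of two seminorms. By the Hahn-Banach theorem, there is a function $\theta$ with $|\theta|\le1$ such that

$$\lambda_h=\chi\bar\lambda_0+(1+\theta)\nu\bar p$$

satisfies $|(p_0,g)-(y_0-y^d,v)-(\lambda_h,v)|\lesssim\eta\|g\|$ for all $g\in V_h$. Since $|\lambda_h|\lesssim h^5$ outside $\Omega_\ell$, condition 2 holds with $\mu(v)=\int_{\Omega_\ell}\lambda_hv$.

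*Step 3: complementarity.* We have $\sum_j|\mu_j|\le\|\lambda_h\|_{L^1}\lesssim1$ and $h^{-n}\sum_j\mu_j^2\lesssim\|\lambda_h\|^2\lesssim r^{-1}\le\tau^{-2}$. Since $0\le1+\theta\le2$, sublinearity and Jensen's inequality give

$$\int_\Omega\mathcal G(\lambda_h,\tilde y)\lesssim h+\int_\Omega\mathcal G(\lambda_0,\tilde y)+\int_\Omega\nu\,\mathcal G(p_0,\tilde y)\lesssim\ell.\tag{4.13}$$

In the first inequality we used that $\tilde y$ is Lipschitz and that $\nu$ varies by a bounded factor over distances $O(h)$. In the second we used (2.7), and the fact that $\mathcal G(p_0,\tilde y)$ differs by $O(d^+)$ from its value at the end of the streamline. Finally,

$$\sum_j\mathcal G(\mu_j,\tilde y_{h,j})\le\int_{\Omega_\ell}\mathcal G(\lambda_h,\tilde y_h)\lesssim\ell,$$

which proves condition 3. □

**Theorem 4.8.** *For $0<\varepsilon\le1$,*

$$\|u-u_0\|+\|y-y_0\|\lesssim\sqrt{\varepsilon(1+|\log\varepsilon|)}.$$

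*Proof.* We may assume that $\varepsilon$ is small. We use the functions of the preceding proof with $h=\varepsilon$, so that $\Lambda=|\log\varepsilon|$ and $\ell\simeq\varepsilon\Lambda$. No mesh is involved.

Let $w$ be the average (4.10) of $\tilde y$. It satisfies the bounds, and Lemma 2.2 gives

$$|w-\tilde y|\lesssim\varepsilon,\qquad|\nabla w|+\varepsilon|D^2w|\lesssim1,\qquad\|\nabla(w-\tilde y)\|+\varepsilon\|D^2w\|\lesssim\sqrt\varepsilon.$$

Thus $u^*=Aw-f$ is bounded and $\|u^*-u_0\|\lesssim\sqrt\varepsilon$. By the maximum principle, $y^*=S(f+u^*)$ satisfies $|y^*-w|\lesssim\varepsilon+\sum_iE_i$. It therefore violates the bounds by $O(\varepsilon)$ where $b_id_i\ge\varepsilon\Lambda$ for all $i\in I^+$. On the rest of $\Omega$, the barrier $y^b+C\varepsilon+C\varepsilon\Lambda\sum_iE_i^{1/\Lambda}$ and its lower analogue bound the violation by $O(\ell)$.

A convex combination with $(0,-f)$, of weight $O(\ell)$, is therefore an admissible pair $(\hat y,\hat u)$. Its control is bounded, and

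$$\|\hat u-u_0\|+\|\hat y-y_0\|\lesssim\sqrt\ell,\qquad|\hat y-\tilde y|\lesssim\ell\ \text{ on }\{d^+\ge\ell\}.$$

Let $g=u-\hat u$ and $v=Sg=y-\hat y$. Testing with $(1+\chi)v$ gives $\varepsilon\|\nabla v\|^2+\int(1+\nu)v^2\lesssim\|g\|^2$. Green's formula reads

$$(\phi,g)=(v,A^*\phi)-\varepsilon\int_\Gamma\phi\,\partial_{\mathbf n}v.$$

The function $g$ is bounded by Lemma 2.1. Hence (2.5) gives $|\partial_{\mathbf n}v|\lesssim1$ on $\Gamma^-$ and $|\partial_{\mathbf n}v|\lesssim\varepsilon^{-1}$ on $\Gamma^+$, so the boundary term is $O(\varepsilon)$. By (4.12),

$$(p_0,g)-(y_0-y^d,v)=(\lambda_\varepsilon,v)+O(\sqrt\ell\|g\|+\varepsilon),\qquad\lambda_\varepsilon=\chi\bar\lambda_0+(\nu-\varepsilon\Delta\chi)\bar p.$$

Since $0\le\nu-\varepsilon\Delta\chi\le2\nu$, estimate (4.13) holds for $\lambda_\varepsilon$. Also $|\lambda_\varepsilon|\lesssim\varepsilon^5$ on $\{d^+<\ell\}$. As $y$ is admissible, we obtain $(\lambda_\varepsilon,v)\le\int\mathcal G(\lambda_\varepsilon,\hat y)\lesssim\ell$. Minimality of $(y,u)$ now gives

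$$\tfrac\omega2\|g\|^2\le-\omega(\hat u,g)-(\hat y-y^d,v)\lesssim\sqrt\ell\|g\|+\ell,$$

and the claim follows. □

### 4.4 The uniform estimate

**Theorem 4.9.** *Let the assumptions of Sections 2 and 3 hold. Choose $\ell=0$ if $\varepsilon\ge h|\log h|^7$, and choose $\ell$ by (4.8) otherwise. There are $h_0,C>0$ such that, for all $h\le h_0$, all $0<\varepsilon\le1$ and all $\sqrt{\delta_M}+\delta_L\le h/\sqrt{h+\varepsilon}$,*

$$\|u-u_h\|+\|y-y_h\|\le C\left(|\log h|^{11}\frac h{\sqrt{h+\varepsilon}}+\frac{\sqrt{h+\varepsilon}}h\big(\sqrt{\delta_M}+\delta_L\big)\right).$$

*For $\varepsilon\le h$, the first term can be replaced by $\sqrt{h|\log h|}$.*

*Proof.* For $\varepsilon\ge h\Lambda^7$, apply Theorem 4.6. Otherwise, Theorems 4.7 and 4.8 bound the error by $C(\sqrt\ell+\varepsilon/\sqrt h+\delta/\tau)$. The first two terms are $\lesssim\Lambda^{11}\tau$ in this range, and they are $\lesssim\sqrt{h\Lambda}$ if $\varepsilon\le h$. □

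**Remark 4.10.** The uniform order $1/2$ cannot be improved for the state. Take the data of Section 4.1 and $\varepsilon=h$. By (4.1), the function $z=y-y^d(1-E_1)\in H_0^1(\Omega)$ satisfies $\|Az\|\lesssim\sqrt\varepsilon$. Hence $\|\nabla z\|\lesssim1$, and the norm of $z$ on the elements touching $\Gamma_1$ near $x_*$ is $O(h)$. There are $\gtrsim h^{1-n}$ such elements. By scaling, $E_1$ has $L^2$ distance $\gtrsim h^{n/2}$ from the linear functions on each of them. Thus $\inf_{v\in V_h}\|y-v\|\gtrsim\sqrt h$.

## 5 Conclusions

Pointwise state constraints turn a local overshoot of the upwind SIPG method into an interior error. In the example of Section 4.1, regularization with $\delta_M+\delta_L^2=o(h)$ does not prevent this. Omitting the constraint in a thin outflow strip when the layer is unresolved restores uniform convergence with the optimal order $1/2$, up to logarithms. The coupling $\sqrt{\delta_M}+\delta_L\lesssim h^2/(h+\varepsilon)$ preserves this accuracy.

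The analysis is restricted to constant coefficients and bounds, convex polytopes without characteristic faces, and quasi-uniform meshes. The powers of $|\log h|$ have not been optimized, and the constant $M$ is not explicit. Variable convection, characteristic layers and adaptive meshes remain to be treated.
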